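\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Backfitting an Additive Model with any Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backfitting trains an additive model by re-optimising one component at a time. For the square loss, it reaches the optimal risk whatever the distribution of the covariates. For other losses, the available guarantees need a finite sample space, a closed sum of component spaces, or regular densities. We determine what happens without these assumptions for the two other basic generalized additive models, logistic and Poisson. With two covariates, backfitting converges for a broad class of convex losses, at a tight design-free rate $O(1/k)$ if the loss is smooth. With three covariates, logistic backfitting can fail even for a well-specified model with bounded components: its risk stays above the optimum and its classifier is not Bayes consistent. Poisson backfitting converges for any number of covariates, at a design-free polynomial rate. It follows that iterative proportional fitting converges whenever its constraints can be met with finite entropy, and that a closed-form update repairs the logistic case.
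\end{abstract}

\noindent{\bf keywords}: Backfitting, generalized additive model, block coordinate descent.

\section{Introduction}

Is it enough to fit one covariate at a time? An additive model predicts with a sum $f_1(x_1)+\dots+f_d(x_d)$ of unrestricted functions \citep{ht}, and backfitting cycles through these functions, replacing each by the best one given the others \citep{fs,bf,bht}. The risk is convex, it never increases, and the available moves generate the whole model. One thus expects convergence to the optimal risk.

The difficulty lies in the \textit{design}, that is, the joint distribution of the covariates. When covariates are nearly functions of one another, very large components can add up to a small predictor. The sum of the component spaces is then not closed, and small partial gradients no longer imply a small excess risk. We ask for guarantees that (i) hold for every design, (ii) do not need a minimiser to exist, and (iii) give rates that depend on the size of a competing model but not on the conditioning of the design. For the square loss, convergence for every design is the alternating projection theorem \citep{vn,hal}. That theorem relies on the steps being linear maps, which they are not for other losses.

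\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{In short,} the answer depends on both the loss and the number of covariates. Two covariates are safe for all the usual differentiable convex losses. Three suffice to make logistic backfitting inconsistent. Poisson backfitting is safe for any number of covariates, although its curvature is neither bounded above nor bounded away from zero.
}}
\end{center}

Table \ref{t-comp} places these results, and $\S$\ref{s-rel} discusses earlier work. Definitions are in $\S$\ref{s-model}. Then $\S$\ref{s-two}, $\S$\ref{s-three} and $\S$\ref{s-poi} treat two covariates, the logistic counterexample and the Poisson loss. We repair the logistic case in $\S$\ref{s-fix} and conclude in $\S$\ref{s-disc}. The longer proofs are given in full in the Appendix.

\begin{table}[t]
\begin{center}
{\footnotesize
\begin{tabular}{r|l||c|c}
Loss & Earlier guarantees assume & Any design, $d=2$ & Any design, $d\geq 3$\\ \hline
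square & nothing & converges (known) & converges (known)\\
$L_p$, $1<p<\infty$ & closed sum & \textbf{converges} & not treated here\\
logistic & finite space or bounded level sets & \textbf{converges} & \textbf{can fail}\\
Poisson & finite space or regular densities & \textbf{converges} & \textbf{converges}\\ \hline
\end{tabular}}
\end{center}
\caption{{\small Convergence of backfitting to the optimal risk. Entries in bold are proved in this paper.}}
\label{t-comp}
\end{table}

\section{Related work and comparison}\label{s-rel}

The closest general result is that of \citet{deu} for two subspaces, extended by \citet{pin} to any number. In a uniformly convex and uniformly smooth Banach space, cyclic best approximation converges provided the sum of the subspaces is closed. Deutsch asked whether closedness is needed; see \citet{bm} for the history and for rates in the closed case. We remove it in $L_p$ when the two subspaces are those of an additive model.

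Backfitting is also block coordinate descent. Finite-dimensional convergence is classical \citep{lt}. The $O(1/k)$ rates of \citet{bt} and \citet{beck} depend on the radius of a level set in the space of components. This radius reflects the conditioning of the design, and is infinite in the cases that concern us. Our rates replace it by the size of any competing model. On the negative side, coordinate descent is known to fail on nonconvex objectives \citep{pow} and on nonsmooth ones. Our counterexample has a smooth, strictly convex loss.

For the Poisson loss, backfitting is iterative proportional fitting, also called Sinkhorn's algorithm. \citet{kul} proposed it for general densities. \citet{csi} proved convergence on finite spaces and observed that the general argument was incomplete. Later theorems need extra hypotheses. For two marginals, these are domination conditions \citep{rus}, or continuity and integrability conditions on the cost \citep{nw}. For several marginals, \citet{dg} and \citet{car} assume a bounded cost. Without such hypotheses, \citet{leg} gives a rate for the two fitted \textit{marginals}, which does not identify the limit of the joint distribution. We know of no earlier proof that assumes finite entropy alone.

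We borrow three ideas. Order-preserving maps that commute with constants are nonexpansive in the uniform norm \citep{ct}, a fact often used for Sinkhorn's algorithm. Scaling a table down until no marginal exceeds its target is the first step of the rounding of \citet{awr}; we measure its effect in Hellinger distance. Bounding an optimality gap by the current progress times the length of the past trajectory is the argument of \citet{jon} for projection pursuit, made quantitative by \citet{dt}.

\section{Backfitting model}\label{s-model}

\paragraph{Data and predictors ---} The covariates $X=(X_1,\dots,X_d)$ and the response $Y$ take values in standard Borel spaces and have an arbitrary joint distribution. A predictor is \textit{additive} if $f=\sum_i f_i(X_i)$ for measurable components $f_i$. We identify predictors and components with the random variables they define.

\paragraph{Losses ---} A loss $\ell(y,u)\geq 0$ is measurable, and convex and differentiable in $u$, with derivative $\ell'$. The risk is $R(f)=\E[\ell(Y,f)]$, and we always assume $R(0)<\infty$.

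\begin{definition}
A loss is \textbf{regular} if there is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(z)=o(z)$ as $z\to 0$, such that for all $y,u,z$,
\begin{equation}
\ell(y,u+z)\leq \ell(y,u)+z\ell'(y,u)+\omega(|z|)\,(1+\ell(y,u)).\label{e-reg}
\end{equation}
It is \textbf{$\beta$-smooth} if the last term can be replaced by $\beta z^2/2$.
\end{definition}
The square, Huber and logistic losses are smooth. The loss $|y-u|^p$ for $1<p<\infty$, and the exponential loss $e^{-yu}$ for $y=\pm1$, are regular.

\paragraph{The algorithm ---} We study exact minimisation over one component at a time.
\begin{definition}
A \textbf{backfitting run} is a sequence $f^0=0$, $f^k=f^{k-1}+\Delta_k(X_i)$ with $i\equiv k \pmod d$, where $\Delta_k$ is measurable and, for almost every $x$,
\[
\Delta_k(x)\in\arg\min_{z}\ \E[\ell(Y,f^{k-1}+z)\mid X_i=x].
\]
The component $f^k_i$ is the sum of the increments made on $X_i$ so far. \textbf{Sweep} $s$ consists of steps $(s-1)d+1,\dots,sd$.
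\end{definition}
Increments are real-valued, except that $\S$\ref{s-poi} allows $-\infty$. The risk is nonincreasing along a run. For a regular loss, step $k$ enforces the \textit{score equation}
\begin{equation}
\E[\ell'(Y,f^k)\mid X_i]=0\quad\mbox{a.s.}\label{e-score}
\end{equation}

\section{Convergence of backfitting with two covariates}\label{s-two}

\begin{theorem}\label{t-two}
Let $d=2$ and let the loss be regular. For any design, every backfitting run satisfies
\[
\lim_{k\to\infty}R(f^k)=\inf\{R(g): g \mbox{ additive}\}.
\]
If the loss is $\beta$-smooth, then for every additive $g=g_1+g_2$ with $|g_2|\leq B$, and every $k\geq2$,
\begin{equation}
R(f^k)\leq R(g)+\frac{2\beta B^2}{k}.\label{e-rate2}
\end{equation}
\end{theorem}
(Proof in Appendix \ref{a-two}.) The components of the run may drift arbitrarily far from those of $g$. We therefore let the competitor move too. The next lemma shows that it can follow the run at a fixed distance without getting worse.

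\begin{lemma}\label{l-shadow}
Let the loss be regular, and let $f=f_1+f_2$ and $g=g_1+g_2$ have finite risk. Suppose that $\E[\ell'(Y,f)\mid X_1]=0$ and $|g_2-f_2|\leq B$. Then there is a function $\bar g_1$ of $X_1$ with $|\bar g_1-f_1|\leq B$ and $R(\bar g_1+g_2)\leq R(g)$.
\end{lemma}

For the loss $|y-u|^p$, uniform convexity turns Theorem \ref{t-two} into convergence of $f^k$ in $L_p$ to the best approximation of $Y$ from the closure of $L_p(X_1)+L_p(X_2)$.

The rate (\ref{e-rate2}) is tight up to a constant. Take the loss $(y-u)^2/2$, uniform signs $X_1,X_2$ with correlation $\rho$, and $Y=B(X_1-X_2)$. Then $R(f^k)=B^2(1-\rho^2)\rho^{2(k-1)}/2$, which is at least $B^2/(2ek)$ when $\rho^2=1-1/k$.

\section{Failure of logistic backfitting with three covariates}\label{s-three}

Let $Y\in\{-1,1\}$. We scale the logistic loss as
\[
\ell(y,u)=\log(1+e^{-2yu})=\log(2\cosh u)-yu .
\]
If $\E[Y\mid X]=\tanh t(X)$, then $t$ minimises the risk among all predictors, and $\mathrm{sign}(t)$ is the Bayes classifier. Let $\chi(1)=1$, $\chi(-1)=-1$, and $\chi=0$ elsewhere.

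\begin{theorem}\label{t-three}
Let $t(x)=120\chi(x_2)-60\chi(x_1)$. There are a constant $c>0$ and a distribution on $\mathbb{Z}^3\times\{-1,1\}$ with $\E[Y\mid X]=\tanh t(X)$, for which the logistic backfitting run exists, is unique, and satisfies for all $k\geq1$
\[
R(f^k)\geq R(t)+c,\qquad \Pr[Yf^k\leq0]\geq \Pr[Y\neq \mathrm{sign}(t)]+c,
\]
where $\mathrm{sign}(0)=1$.
\end{theorem}
The model is thus well specified, and the third covariate is not even needed to express $t$.

\paragraph{The design ---} Put $w_n=1+2^{-n}/10$ and let $M$ be a large constant. Table \ref{t-design} lists three \textit{head} points and an infinite \textit{chain}, with weights $\mu$. Let $Z<\infty$ be the total weight. Each listed point $x$ and its mirror image $-x$ receive probability $\mu(x)/(2Z)$. The signed weights $\sigma$ are only used in the analysis.

\begin{table}[t]
\begin{center}
\begin{tabular}{r|l|c|c|c}
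 & point $x$ & $\mu(x)$ & $t(x)$ & $\sigma(x)$\\ \hline
head & $h_1=(2,1,0)$ & $M$ & $120$ & $1$\\
 & $h_2=(1,1,0)$ & $M$ & $60$ & $-1$\\
 & $h_3=(1,0,0)$ & $1/10$ & $-60$ & $1$\\ \hline
chain, $j\geq0$ & $b_j=(j+2,\,j+2,\,0)$ & $2^{-j-1}w_{2j}$ & $0$ & $-2^{-j-1}$\\
 & $c_j=(j+2,\,0,\,j+2)$ & $2^{-j-1}w_{2j}$ & $0$ & $-2^{-j-1}$\\
 & $a_{j+1}=(j+3,\,j+2,\,j+2)$ & $2^{-j-1}w_{2j+1}$ & $0$ & $2^{-j-1}$\\ \hline
\end{tabular}
\end{center}
\caption{{\small One half of the design of Theorem \ref{t-three}.}}
\label{t-design}
\end{table}

The first step fits the heavy point $h_1$, and thereby creates a large error at $b_0$ and $c_0$. The logistic loss is nearly linear on large errors, so it pays to pass such an error to a slightly lighter point. The second and third steps pass both errors to $a_1$, where they add up. The error has doubled and its weight has about halved. Every later sweep repeats this.

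\begin{lemma}\label{l-front}
For every $s\geq1$, we have $f^{3s}(a_s)\leq-106\cdot2^{s}$.
\end{lemma}

This accounts for the excess risk. To show that the damage is not confined to ever rarer points, we use a conservation law.

\begin{lemma}\label{l-cons}
For every $k$, we have $\sum_x\sigma(x)f^k(x)=0$, where the sum is over the points of Table \ref{t-design}.
\end{lemma}

The escaping error must be offset somewhere. Offsetting it on the chain or on the heavy points would cost more risk than the run has left, so it is offset at $h_3$, which stays misclassified. (Proofs in Appendix \ref{a-three}.)

\section{Convergence of Poisson backfitting}\label{s-poi}

Now let $Y\geq0$ and $\ell(y,u)=y\log y-yu-y+e^u$. We normalise $\E[Y]=1$, so that $R(0)=\E[Y\log Y]$. Writing $m_k=\exp f^k$, the backfitting step is
\begin{equation}
m_k=m_{k-1}\cdot\frac{\E[Y\mid X_i]}{\E[m_{k-1}\mid X_i]},\qquad i\equiv k\pmod d,\label{e-ipf}
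\end{equation}
with $0/0=0$. Let $\|\phi\|_Y^2=\E[Y\phi^2]$. This section holds on arbitrary measurable spaces.

\begin{theorem}\label{t-poi}
For any $d$, any design, any additive $g=\sum_ig_i$ and any number $s\geq1$ of sweeps,
\[
R(f^{sd})\leq R(g)+2\Big(1+\sqrt{R(0)}+\sum_i\|g_i\|_Y\Big)^2\, s^{-1/(33d^{3/2})}.
\]
\end{theorem}

The score equation of this loss says that a cell's fitted mass equals its observed mass, and the fitted mass is also the cell's curvature. Steps and gradients should therefore be comparable in the fixed norm $\|\cdot\|_Y$. However, the decrease in risk controls only the negative part of a step in that norm, and only a \textit{deficit} of fitted mass. We make these two one-sided bounds match by removing all excess mass. Let $D_s=R(f^{(s-1)d})-R(f^{sd})$.

\begin{lemma}\label{l-round}
For each $s\geq1$ there is a random variable $0\leq\tilde m_s\leq m_{sd}$ such that, for every $i$,
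\[
\E[\tilde m_s\mid X_i]=(1-e_i)\,\E[Y\mid X_i],
\]
where $e_i$ is a function of $X_i$ with $0\leq e_i\leq1$ and $\|e_i\|_Y\leq 2d\sqrt{2D_s}$.
\end{lemma}

The same lemma identifies the limit. We state this in the language of proportional fitting. The statistics $X_i$ may be overlapping groups of coordinates.

\begin{theorem}\label{t-ipf}
Let $P$ be a probability measure and $X_1,\dots,X_d$ measurable maps. Let $\mathcal{C}$ be the set of probability measures under which each $X_i$ has a prescribed law, and suppose that $\KL(Q\|P)<\infty$ for some $Q\in\mathcal{C}$. Let $Q^*$ minimise $\KL(\cdot\|P)$ over $\mathcal{C}$. Then the iterates $Q_k$ of cyclic proportional fitting, started at $P$, satisfy $\KL(Q^*\|Q_k)\to0$. In particular, $Q_k\to Q^*$ in total variation.
\end{theorem}
(Proofs in Appendix \ref{a-poi}.)

\section{Beyond exact steps: a convergent logistic fit}\label{s-fix}

A logistic model is a log-linear model for the pair $(X,Y)$, which is the basis of classical scaling algorithms \citep{dr,css}. Let $p_f(y\mid x)=e^{yf(x)}/(2\cosh f(x))$, and replace the exact step on $X_i$ by
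\begin{equation}
\Delta=\frac12\log\frac{\Pr[Y=1\mid X_i]}{\Pr[Y=-1\mid X_i]}-\frac12\log\frac{\E[p_f(1\mid X)\mid X_i]}{\E[p_f(-1\mid X)\mid X_i]}.\label{e-fix}
\end{equation}

\begin{corollary}\label{c-fix}
Suppose that $0<\Pr[Y=1\mid X_i]<1$ a.s.\ for each $i$. After $s\geq1$ sweeps of (\ref{e-fix}) from $f=0$, the logistic risk satisfies, for every additive $g$,
\[
R(f)\leq R(g)+8\Big(1+\sum_i\|g_i\|_2\Big)^2s^{-1/(100d^{3/2})}.
\]
\end{corollary}
\begin{proof}
Let $y$ be a uniform sign independent of $X$. Run Poisson backfitting with response $W=2\Pr[Y=y\mid X]$ and the $2d$ covariates $(X_1,y),X,\dots,(X_d,y),X$. Start from $m=2p_f(y\mid X)$. The step on $(X_i,y)$ multiplies $m$ by $\Pr[Y=y\mid X_i]/\E[p_f(y\mid X)\mid X_i]$, and the step on $X$ renormalises it to $2p_{f+\Delta}$.

The Poisson risk of $\log(2p_f)$ is the logistic risk of $f$ minus the conditional entropy of $Y$ given $X$. Initially it is at most $\log2<1$. Finally, $\log(2p_g)=\sum_iyg_i-\log\cosh g$ is additive in the new covariates, and the $\|\cdot\|_W$ norms of its components sum to at most $2\sum_i\|g_i\|_2$. Apply Theorem \ref{t-poi}, noting that $33\cdot2^{3/2}<100$.
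\end{proof}

\section{Discussion and conclusion}\label{s-disc}

\noindent\textbf{Finite designs ---} The first $s$ sweeps in Theorem \ref{t-three} do not change if the chain is cut after $a_s$, since the deleted points have zero score during these sweeps. The same target $t$ thus leaves excess risk at least $c$ after $s$ sweeps on a design with $6s+6$ points. So for $d=3$ no design-free rate exists for logistic backfitting, even over finite designs.

\medskip
\noindent\textbf{The cost of exact steps ---} In the counterexample, exact minimisation makes very long moves for very small gains. \citet{zy} restrict step sizes to prove that boosting converges. Theorem \ref{t-three} and Corollary \ref{c-fix} show that for additive models, giving up the exact step can decide whether the fit is consistent.

\medskip
\noindent\textbf{Limitations ---} The constant $c$ of Theorem \ref{t-three} is extremely small, because we chose the parameters to keep the proof short. We do not claim that the exponent of Theorem \ref{t-poi} is optimal. We do not treat the $L_p$ and exponential losses for $d\geq3$, nor local scoring \citep{ht}, which runs least-squares backfitting inside a Newton iteration.

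\medskip
Among the Gaussian, Poisson and logistic additive models, only the logistic one can be defeated by its design, and three covariates are the fewest for which this happens.

\appendix

\section{Proof of Theorem \ref{t-two}}\label{a-two}

Taking $z=\pm1$ in (\ref{e-reg}) and using $\ell\geq0$ gives $|\ell'|\leq\ell+\omega(1)(1+\ell)$. Hence, for $z$ in a bounded range, both $\ell(Y,f+z)$ and $|\ell'(Y,f+z)|$ are at most a constant times $1+\ell(Y,f)$. This justifies (\ref{e-score}) and the differentiation below. Conditional expectations are taken under fixed regular conditional distributions.

\subsection{Proof of Lemma \ref{l-shadow}}

Let $\Psi(x,z)=\E[\ell(Y,f+z+g_2-f_2)\mid X_1=x]$. For almost every $x$, this function of $z$ is finite, convex and continuously differentiable. Since $\ell'$ is nondecreasing and $B+g_2-f_2\geq0$,
\[
\partial_z\Psi(x,B)\geq\E[\ell'(Y,f)\mid X_1=x]=0.
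\]
Likewise $\partial_z\Psi(x,-B)\leq0$. Let $z(x)$ be the smallest $z\in[-B,B]$ with $\partial_z\Psi(x,z)\geq0$. It is measurable, because for $\zeta\in[-B,B]$ we have $z(x)\leq\zeta$ exactly when $\partial_z\Psi(x,\zeta)\geq0$. The derivative vanishes at $z(x)$, so $z(x)$ minimises $\Psi(x,\cdot)$ over all of $\mathbb{R}$. In particular $\Psi(x,z(x))\leq\Psi(x,g_1(x)-f_1(x))$. Integrating proves the lemma with $\bar g_1=f_1+z(X_1)$. \qed

\subsection{End of the proof}

Let $R(g)<\infty$ and $|g_2|\leq B$, with $B>0$. Recall that $f^1_2=0$. Apply Lemma \ref{l-shadow} after each step, exchanging the roles of the covariates each time. By induction, for every $k\geq1$ there is an additive $g^k$ with
\[
R(g^k)\leq R(g),\qquad |g_1^k-f_1^k|\leq B,\qquad|g_2^k-f_2^k|\leq B.
\]
Let $X_j$ be the covariate of step $k+1$. Put $G_k=\E[\ell'(Y,f^k)\mid X_j]$ and $r_k=\E|G_k|$. Convexity, together with (\ref{e-score}) for the other covariate, gives
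\begin{equation}
R(f^k)-R(g)\leq\E[\ell'(Y,f^k)(f^k-g^k)]=\E[G_k(f_j^k-g_j^k)]\leq Br_k.\label{e-gap2}
\end{equation}
Step $k+1$ does at least as well as the increment $-z\,\mathrm{sign}(G_k)$, for any $z>0$. So
\begin{equation}
R(f^k)-R(f^{k+1})\geq zr_k-\omega(z)(1+R(0)).\label{e-dec2}
\end{equation}
The left side tends to $0$. Letting $k\to\infty$ and then $z\to0$ shows that $r_k\to0$. Thus $\lim_kR(f^k)\leq R(g)$.

Now let $g$ be any additive predictor of finite risk, and let $\tau_B$ clip to $[-B,B]$. The map $\tau_B$ is odd, nondecreasing and $1$-Lipschitz. Hence $\tau_B(g_1)+\tau_B(g_2)=\tau_B(g_1)-\tau_B(-g_2)$ lies between $0$ and $g$. By convexity its loss is at most $\ell(Y,0)+\ell(Y,g)$, so its risk tends to $R(g)$ as $B\to\infty$ by dominated convergence. Since each $f^k$ is additive, this proves the first claim.

For a $\beta$-smooth loss, the last term of (\ref{e-dec2}) becomes $\beta z^2/2$, and $z=r_k/\beta$ gives a decrease of at least $r_k^2/(2\beta)$. Put $\epsilon_j=R(f^j)-R(g)$ and $C=2\beta B^2$, and suppose $\epsilon_k>0$. By (\ref{e-gap2}), $\epsilon_j-\epsilon_{j+1}\geq\epsilon_j^2/C$ for $1\leq j<k$. This implies both $1/\epsilon_1\geq1/C$ and $1/\epsilon_{j+1}\geq1/\epsilon_j+1/C$. Therefore $\epsilon_k\leq C/k$. \qed

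\section{Proof of Theorem \ref{t-three}}\label{a-three}

\subsection{Basic facts and proof of Lemma \ref{l-cons}}

A \textit{cell} is a set of the form $\{X_i=n\}$. If the current predictor is bounded, the risk on a cell is a strictly convex and coercive function of the increment, because $t$ is bounded. So the increment exists and is unique. It is zero on any cell where the predictor equals $t$.

The distribution is invariant under $(X,Y)\mapsto(-X,-Y)$. By uniqueness and induction, all components $f_i^k$ are odd, and in particular $f_i^k(0)=0$. The cells with $n>0$ are the following, for $j\geq0$:
\[
\begin{array}{lll}
X_1=1:\ \{h_2,h_3\},& X_1=2:\ \{h_1,b_0,c_0\},& X_1=j+3:\ \{a_{j+1},b_{j+1},c_{j+1}\},\\
X_2=1:\ \{h_1,h_2\},& X_2=j+2:\ \{b_j,a_{j+1}\},& X_3=j+2:\ \{c_j,a_{j+1}\}.
\end{array}
\]
These cells are finite and $t$ is nonzero at finitely many points. By induction every $f^k_i$ has finite support, so the run is well defined. The weights $\sigma$ sum to zero on each listed cell, which proves Lemma \ref{l-cons}. \qed

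\medskip
Let $L(u,t)=\log\cosh u-\log\cosh t-(u-t)\tanh t$. It is convex in $u$, zero at $u=t$ and positive elsewhere. For odd $f$,
\[
\mathcal{E}(f):=Z\,(R(f)-R(t))=\sum_x\mu(x)L(f(x),t(x)),
\]
where the sum is over Table \ref{t-design}. Consider the odd function of $X_1$ equal to $60$ at $1$, to $120$ at $2$, and to $0$ at larger integers. It agrees with $t$ except at $h_3,b_0,c_0$. The first step does at least as well as this function, so for all $k\geq1$,
\begin{equation}
\mathcal{E}(f^k)\leq\tfrac1{10}\cdot120\tanh60+w_0\log\cosh120\leq144.\label{e-budget}
\end{equation}
This bound does not involve $M$. Fix $M$ so large that $M\cdot L(u,t)>144$ whenever $t\in\{60,120\}$ and $|u-t|\geq1$. Then, for all $k\geq1$,
\begin{equation}
|f^k(h_1)-120|\leq1,\qquad|f^k(h_2)-60|\leq1.\label{e-pin}
\end{equation}

\subsection{Proof of Lemma \ref{l-front}}

We have $w_{n+1}/w_n\leq1-2^{-n}/22$ and $\tanh^{-1}\rho\leq\frac12\log\frac{2}{1-\rho}$ for $0\leq\rho<1$. Therefore
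\begin{equation}
w_n|\tanh u|\leq w_{n+1}\quad\Longrightarrow\quad|u|\leq\tfrac12\log(44\cdot2^n)\leq n+2.\label{e-leave}
\end{equation}

Before sweep $j+1$, all three components vanish at the integers $n\geq j+2$. This is clear for $j=0$. If it holds for $j$, the list of cells shows that each cell with $n\geq j+3$ contains only points with $f=t=0$ at the moment it is updated in sweep $j+1$. So it holds for $j+1$.

Let $y_j$ be the increment on the cell $X_1=j+2$ in sweep $j+1$. After that step, $f(b_j)=f(c_j)=y_j$ and $f(a_{j+1})=0$. By (\ref{e-pin}), $y_0=f^1(h_1)\geq119$.

The next step solves the score equation on the cell $X_2=j+2$:
\[
w_{2j}\tanh f(b_j)+w_{2j+1}\tanh f(a_{j+1})=0.
\]
By (\ref{e-leave}) it leaves $|f(b_j)|\leq2j+2$, so its increment is at most $-y_j+2j+2$. It does not change $f(c_j)$. The same argument, with $c_j$ in place of $b_j$, applies to the step on the cell $X_3=j+2$. Both increments are added at $a_{j+1}$, so
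\begin{equation}
f^{3(j+1)}(a_{j+1})\leq-2y_j+4j+4.\label{e-f1}
\end{equation}

The following step solves the score equation on the cell $X_1=j+3$:
\[
w_{2j+1}\tanh f(a_{j+1})+w_{2j+2}\tanh y_{j+1}=0.
\]
By (\ref{e-leave}) it leaves $|f(a_{j+1})|\leq2j+3$, so
\begin{equation}
y_{j+1}\geq-f^{3(j+1)}(a_{j+1})-(2j+3).\label{e-f2}
\end{equation}
Divide (\ref{e-f1}) and (\ref{e-f2}) by $2^{j+1}$ and chain them. For every $s\geq1$,
\[
F_s:=-2^{-s}f^{3s}(a_s)\geq y_0-\sum_{j\geq0}2^{-j-1}(6j+7)\geq119-13=106.
\]
This proves the lemma. \qed

\subsection{End of the proof}

Fix $s\geq1$ and write $f=f^{3s}$. Let $W_s$ be the sum of $|\sigma(x)f(x)|$ over the chain points other than $a_s$. On the chain we have $\mu\geq|\sigma|$ and $\sum|\sigma|=3$, while $L(u,0)=\log\cosh u\geq\max\{0,|u|-\log2\}$. Hence
\[
\mathcal{E}(f)\geq F_s+W_s-3.
\]
In particular $\mathcal{E}(f)\geq103$. As the risk is nonincreasing, $R(f^k)\geq R(t)+103/Z$ for all $k$.

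By (\ref{e-budget}) we also get $W_s\leq41$. Lemma \ref{l-cons} and (\ref{e-pin}) now give
\[
f(h_3)\geq-f(h_1)+f(h_2)+F_s-W_s\geq-121+59+106-41=3.
\]
The value at $h_3$ changes only in the first step of a sweep, so $f^k(h_3)\geq3$ for every $k\geq1$. But $t(h_3)=-60$. Thus $h_3$ and $-h_3$ are both given the wrong sign, and the classification error exceeds the Bayes error by at least $\tanh(60)/(10Z)$. Take this value for $c$. \qed

\section{Proofs of Theorems \ref{t-poi} and \ref{t-ipf}}\label{a-poi}

\subsection{Basic facts}

We use $0\cdot\infty=0$, and write $\phi^\pm$ for positive and negative parts. Let $v_i=\E[Y\mid X_i]$. Suppose that $\E[m_{k-1}]=1$ and that $m_{k-1}>0$ a.s.\ on $\{Y>0\}$, as holds for $k=1$. Then $\E[m_{k-1}\mid X_i]>0$ a.s.\ on $\{v_i>0\}$. So (\ref{e-ipf}) gives $\E[m_k\mid X_i]=v_i$, and both properties pass to $m_k$.

The increment $\Delta_k$ is the logarithm of the ratio in (\ref{e-ipf}). Thus $\E[Ye^{-\Delta_k}]\leq\E[m_{k-1}]=1$, and $Y\Delta_k^-$ is integrable. Also $Yf^k\leq Y\log Y-Y+m_k$, so by induction each $Y\Delta_k$ is integrable. It follows that
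\[
R(f^k)=\E[Y\log Y]-\E[Yf^k],\qquad\delta_k:=R(f^{k-1})-R(f^k)=\E[Y\Delta_k].
\]
Since $e^{-z}-1+z\geq(z^-)^2/2$ for all real $z$,
\begin{equation}
\|\Delta_k^-\|_Y^2\leq2\,\E[Y(e^{-\Delta_k}-1+\Delta_k)]\leq2\delta_k.\label{e-neg}
\end{equation}
Moreover $\delta_k=\E[m_k\Delta_k]$ is the relative entropy of $m_k$ with respect to $m_{k-1}$. Relative entropy dominates the squared Hellinger distance, so
\begin{equation}
H(m_k,m_{k-1})^2\leq\delta_k,\qquad\mbox{where } H(m,m')=\|\sqrt m-\sqrt{m'}\|_2.\label{e-hel}
\end{equation}
Finally, conditioning both arguments on $X_i$ does not increase $H$, by the conditional Cauchy--Schwarz inequality. This holds for any nonnegative integrable $m,m'$.

\subsection{Proof of Lemma \ref{l-round}}

Write $m=m_{sd}$ and $u_i=\E[m\mid X_i]$. The $i$-th marginal was equal to $v_i$ exactly $d-i$ steps earlier. By (\ref{e-hel}), the triangle inequality and Cauchy--Schwarz, $H(u_i,v_i)^2\leq(d-i)D_s$. Hence
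\[
\sum_iH(u_i,v_i)^2\leq\eta^2,\qquad\eta:=d\sqrt{D_s/2}.
\]
Let $\theta_i=\min\{1,v_i/u_i\}$, with $\theta_i=1$ where $u_i=0$. Define $\tilde m_s=m\cdot\min_i\theta_i$ and $\tilde u_i=\E[\tilde m_s\mid X_i]$. Then $\tilde u_i\leq\theta_iu_i\leq v_i$, and
\[
H(\tilde m_s,m)^2=\E\Big[m\max_i\big(1-\sqrt{\theta_i}\big)^2\Big]\leq\sum_i\E\Big[u_i\big(1-\sqrt{\theta_i}\big)^2\Big]\leq\sum_iH(u_i,v_i)^2\leq\eta^2.
\]
Thus $H(\tilde u_i,v_i)\leq H(\tilde u_i,u_i)+H(u_i,v_i)\leq2\eta$. Put $e_i=1-\tilde u_i/v_i$ where $v_i>0$, and $e_i=0$ elsewhere. Since $\tilde u_i\leq v_i$, we have $0\leq e_i\leq1$ and $v_ie_i^2\leq4(\sqrt{v_i}-\sqrt{\tilde u_i})^2$. So $\|e_i\|_Y\leq4\eta=2d\sqrt{2D_s}$. \qed

\subsection{Proof of Theorem \ref{t-poi}}

Let $\phi$ be a function of $X_i$ with $Y\phi$ integrable. By Lemma \ref{l-round}, $\tilde m_s\phi$ is integrable too. Because $e_i\geq0$,
\begin{equation}
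\E[(Y-\tilde m_s)\phi]=\E[Ye_i\phi]\leq2d\sqrt{2D_s}\,\|\phi^+\|_Y.\label{e-one}
\end{equation}
Apply this to $\phi=-\Delta_k$ for each $k\leq sd$. By (\ref{e-neg}), the norms $\|\Delta_k^-\|_Y$ within sweep $r$ sum to at most $\sqrt{2dD_r}$. With $\kappa=4d^{3/2}$, we obtain
\begin{equation}
\E[(\tilde m_s-Y)f^{sd}]\leq\kappa\sqrt{D_s}\sum_{r\leq s}\sqrt{D_r}.\label{e-past}
\end{equation}

We may assume that $R(g)$ and all $\|g_i\|_Y$ are finite. Define
\[
\epsilon_s=R(f^{sd})-R(g),\qquad S_0=1+\sqrt{R(0)}+\sum_i\|g_i\|_Y,\qquad S_s=S_0+\sum_{r\leq s}\sqrt{D_r}.
\]
Convexity of the exponential and $\tilde m_s\leq m_{sd}$ give
$e^g\geq\tilde m_s(1+g-\log\tilde m_s)\geq\tilde m_s(1+g-f^{sd})$. Therefore
\begin{equation}
\epsilon_s=\E[Y(1+g-f^{sd})]-\E[e^g]\leq\E[(Y-\tilde m_s)(1+g-f^{sd})]\leq\kappa\sqrt{D_s}\,S_s,\label{e-key}
\end{equation}
where the last step uses (\ref{e-past}), and (\ref{e-one}) for $\phi=1$ and $\phi=g_i$.

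It remains to solve this recursion. Suppose $\epsilon_s>0$ and let $1\leq r\leq s$, so that $\epsilon_r\geq\epsilon_s$. Put $x=\sqrt{D_r}/S_r$. As $D_r\leq R(0)\leq S_{r-1}^2$, we have $x\leq1/2$. By (\ref{e-key}),
\[
\frac{\epsilon_{r-1}}{\epsilon_r}=1+\frac{D_r}{\epsilon_r}\geq1+\frac x\kappa\geq e^{x/(2\kappa)},\qquad\frac{S_{r-1}}{S_r}=1-x\geq e^{-2x}.
\]
So $\epsilon_rS_r^\gamma$ is nonincreasing in $r$ for $\gamma=1/(4\kappa)$. Since $\epsilon_0\leq R(0)\leq S_0^2$, this gives $\epsilon_sS_s^\gamma\leq S_0^{2+\gamma}$.

By (\ref{e-key}) again, $S_r^2-S_{r-1}^2\geq\sqrt{D_r}\,S_r\geq\epsilon_s/\kappa$, whence $S_s^2\geq s\epsilon_s/\kappa$. Combining the two bounds,
\[
\epsilon_s\leq S_0^2\,(\kappa/s)^{\gamma/(2+\gamma)}=S_0^2\,(\kappa/s)^{1/(8\kappa+1)}.
\]
Finally, $\kappa^{1/(8\kappa+1)}\leq2$ and $8\kappa+1\leq33d^{3/2}$. \qed

\subsection{Proof of Theorem \ref{t-ipf}}

We use Theorem 2.1 of \citet{csi}: if a convex set of probability measures is closed in total variation and has a member with finite $\KL(\cdot\|P)$, then it contains a minimiser of $\KL(\cdot\|P)$. So $Q^*$ exists, and it is unique by strict convexity.

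Take expectations under $P$ and set $Y=dQ^*/dP$. Then (\ref{e-ipf}) is proportional fitting, with $m_k=dQ_k/dP$ and $R(f^k)=\KL(Q^*\|Q_k)$. Let $R_\infty\geq0$ be the limit of this nonincreasing sequence.

As $\sum_sD_s\leq R(0)$, there is a subsequence along which $sD_s\to0$. By (\ref{e-past}) and Cauchy--Schwarz,
\[
\E[\tilde m_s\log\tilde m_s]\leq\E[\tilde m_sf^{sd}]\leq\E[Y\log Y]-R(f^{sd})+\kappa\sqrt{sD_sR(0)}.
\]
Along the subsequence, the $\tilde m_s$ have bounded entropy and are therefore uniformly integrable. By the Dunford--Pettis theorem, a further subsequence converges weakly in $L_1(P)$ to some $m_\infty\geq0$.

Lemma \ref{l-round} gives $\E\big|\E[\tilde m_s\mid X_i]-v_i\big|\leq\|e_i\|_Y\to0$. So $m_\infty$ is the density of a member of $\mathcal{C}$. The map $m\mapsto\E[m\log m]$ is convex, and lower semicontinuous on $L_1(P)$ by Fatou's lemma. It is thus weakly lower semicontinuous. With the minimality of $Q^*$, this yields
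\[
\E[Y\log Y]\leq\E[m_\infty\log m_\infty]\leq\E[Y\log Y]-R_\infty.
\]
Hence $R_\infty=0$. Convergence in total variation follows from Pinsker's inequality. \qed

\end{document}
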